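# Convergence radii of two-step Newton methods under a center-Lipschitz condition at the starting point

Claude

*Autonomous unpublished manuscript*

**Abstract**

The local analysis of two-step Newton methods by Magreñán and Argyros uses a Lipschitz constant $l$, a center-Lipschitz constant $l_0$ at the solution, and a center-Lipschitz constant $l_1$ at the starting point. In their work $l_1$ improves one error estimate and leaves the convergence radius unchanged. We show how far these constants can enlarge the radius guaranteed in all real Banach spaces. For both two-step Newton methods and for Chebyshev's method, we enclose the optimal radius between explicit bounds whose ratio is at most $\sqrt5/2$. The bounds coincide if $l_0\le l_1$ and, for the two-step Newton methods, also if $l_0\ge38l_1$. The optimal radius has order $1/\min\{l_0,l_1\}$ for the two-step Newton methods and $1/\sqrt{l_1l}$ for Chebyshev's method. When only the condition at the starting point is assumed, we find the exact radius of the $k$-step frozen-derivative method for every $k$. It increases strictly with $k$, from $2/((5+\sqrt{14})l_1)$ to the limit $1/(4l_1)$. All upper bounds come from maps of the plane.

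**AMS Subject Classification.** 65J15, 65H10, 49M15.

**Key Words.** Two-step Newton method, Chebyshev method, Banach space, center-Lipschitz condition, local convergence, optimal radius.

## 1 Introduction

Let $X,Y$ be real Banach spaces, let $D\subseteq X$ be open and convex, and let $F:D\to Y$ be continuously Fréchet differentiable. We ask how close a starting point $x_0$ must be to a solution $x^*$ of

$$F(x)=0 \tag{1.1}$$

for an iterative method to converge to it. Open and closed balls are denoted by $U$ and $\bar U$. We assume throughout that $F'(x^*)$ is invertible and that $\bar U(x^*,\|x_0-x^*\|)\subseteq D$.

Let

$$y_n=x_n-F'(x_n)^{-1}F(x_n) \tag{1.2}$$

be the Newton step. Magreñán and Argyros [6] study the two-step Newton methods

$$x_{n+1}=y_n-F'(y_n)^{-1}F(y_n), \tag{1.3}$$

$$x_{n+1}=y_n-F'(x_n)^{-1}F(y_n), \tag{1.4}$$

of orders four and three. As a further application they propose Chebyshev's method

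$$x_{n+1}=y_n-\tfrac12F'(x_n)^{-1}F''(x_n)(y_n-x_n)^2, \tag{1.5}$$

for which we assume that $F$ is twice Fréchet differentiable. Newton's method and (1.4) are the cases $k=1,2$ of the $k$-step method

$$z_0=x_n,\qquad z_{i+1}=z_i-F'(x_n)^{-1}F(z_i)\quad(0\le i<k),\qquad x_{n+1}=z_k, \tag{1.6}$$

whose order is at least $k+1$ when $F'$ is Lipschitz [7].

The local theorems of [6] assume, for all $x,z\in D$,

$$\|F'(x^*)^{-1}(F'(x)-F'(z))\|\le l\|x-z\|, \tag{1.7}$$

$$\|F'(x^*)^{-1}(F'(x)-F'(x^*))\|\le l_0\|x-x^*\|, \tag{1.8}$$

$$\|F'(x^*)^{-1}(F'(x)-F'(x_0))\|\le l_1\|x-x_0\|. \tag{1.9}$$

We take $0<l_0,l_1\le l$, as we may, and put $m=\min\{l_0,l_1\}$.

Under (1.7), Newton's method has the radius $2/(3l)$ of Rheinboldt [8] and Traub and Woźniakowski [10]. A scalar two-cycle shows that this value is sharp; see [10, 11], and [9] for recent scalar worst-case results. Argyros used (1.8) to obtain $2/(2l_0+l)$; see [1]. The radii given in [6] for (1.3) and (1.4) are

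$$\frac{2}{2l_0+l}\qquad\text{and}\qquad\frac{2}{2l_0+5l}. \tag{1.10}$$

Later work reduces the constants by restricting the domain [2, 3]. Our theorems allow such constants, since $D$ may be shrunk.

Condition (1.9) is unusual in a local analysis. In [6] it sharpens the bound on $\|y_0-x^*\|$, but it does not enter (1.10). Conditions centered at $x_0$ are familiar in semilocal theory, where they alone can ensure the convergence of Newton's method [4, 5]. For instance, the criterion of [4], combined with the standard bounds on $F'(x_0)^{-1}$ and on the first step, applies when $l_1\|x_0-x^*\|\le0.137$. We know of no earlier sharp result on the effect of (1.9).

Let $j=1,2,3$ refer to (1.3), (1.4), (1.5), respectively. The **optimal radius** $R_j=R_j(l_0,l_1,l)$ is the supremum of the numbers $R$ with the following property: for all $X,Y,D,F,x^*,x_0$ satisfying (1.7)–(1.9) and $\|x_0-x^*\|<R$, method $j$ is well defined and converges to $x^*$. Method (1.3) lists the Newton iterates in pairs, so for $j=1$ we work with single Newton steps.

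We construct explicit numbers $R_j^\pm$ such that

$$R_j^-\le R_j\le R_j^+\le\tfrac{\sqrt5}{2}R_j^-. \tag{1.11}$$

Moreover, $R_j^-=R_j^+$ in each of the following cases:

- **(i)** $l_0\le l_1$ and $j=1,2,3$;
- **(ii)** $l_0=l$ and $j=1,3$;
- **(iii)** $l_0\ge15l_1$ and $j=1$, or $l_0\ge38l_1$ and $j=2$.

For the remaining parameters we do not claim the exact value, but (1.11) gives it to within 12%. In case (i), for example,

$$R_1=\frac{2}{l_0(1+\sqrt{1+K})},\qquad K=\frac{(3l_1-l_0)(5l+l_0)}{(l_1+l_0)(l+l_0)}, \tag{1.12}$$

which is strictly decreasing in $l_1$. For all parameters,

$$\frac{0.228}{m}\le R_1,R_2\le\frac{2}{3m},\qquad \frac1{4\sqrt{l_1l}}\le R_3\le\frac2{\sqrt{l_1l}}. \tag{1.13}$$

Thus the radii (1.10) can be improved by a factor of order $l/m$, and by no more. For Chebyshev's method the dependence on $l$ cannot be removed.

The study [6] is motivated by the tendency of convergence domains to shrink as the order grows. Under (1.9) alone the opposite happens. We prove that the optimal radius of (1.6) is then exactly $\tau_k/l_1$, where

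$$\tau_1=\frac2{5+\sqrt{14}}=0.2287\ldots<\tau_2=0.2417\ldots<\tau_3=0.2469\ldots<\cdots,\qquad \tau_k\to\frac14. \tag{1.14}$$

Our examples build on the two-cycle idea of [10, 11]. The new feature is that $x_0$ lies on one coordinate axis of the plane, while the later iterates are trapped on the other. The main task is to join the two axes without increasing any of the three constants.

Section 2 treats the scalar majorizing functions, and Section 3 constructs the extremal operators. Section 4 proves (1.11)–(1.13), and Section 5 treats method (1.6). Section 6 contains numerical examples.

## 2 Majorizing functions for methods (1.3)–(1.5)

For $0\le b<1$, $c\ge0$ and $\lambda>0$, define $q_j=q_j(b,c,\lambda)$ by

$$q_1=\frac1{1-b}\int_0^1\min\{b+ct,\lambda(1-t)\}\,dt,\qquad q_2=q_1\frac{b+cq_1/2}{1-b},\qquad q_3=q_1+\frac{\lambda(1+q_1)^2}{2(1-b)}.$$

Put $q_j=\infty$ for $b\ge1$. These functions are continuous with values in $[0,\infty]$, are nondecreasing in each argument, and satisfy

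$$q_j(\theta b,\theta c,\theta\lambda)\ge\theta q_j(b,c,\lambda)\qquad(\theta\ge1). \tag{2.1}$$

Direct integration gives

$$(1-b)q_1=\frac\lambda2-\frac{(\lambda-b)^2}{2(\lambda+c)}\qquad(b\le\lambda,\ b<1). \tag{2.2}$$

For all $b<1$ we have $(1-b)q_1\le\min\{b+c/2,\lambda/2\}$. In particular,

$$2b+c/2\le1\quad\Longrightarrow\quad q_1,q_2\le1. \tag{2.3}$$

Fix $j$. For $0<r<1/m$, set $\rho=\rho_j(r)=r\,q_j(mr,mr,l_1r)$ and

$$A(r)=q_j(l_0\rho,l_0\rho,l\rho),\qquad B(r)=q_j(m(2r+\rho),m\rho,l\rho),\qquad C(r)=q_j(l_0\rho,m\rho,l\rho).$$

Each of $A,B,C$ increases continuously from $0$ to $\infty$. By (2.1), the increase is strict where the function is finite. They therefore take the value $1$ at unique points $r_A,r_B,r_C\in(0,1/m)$. Define

$$R_j^-=\max\{r_A,r_B\},\qquad R_j^+=\max\{r_C,r_B\}. \tag{2.4}$$

**Lemma 2.1**

*(a) If $q_j(b,c,\lambda)\le1$, then $q_1(b,c,\lambda)\le1$.*

*(b) If $0<r\le R_j^+$, then $\rho_j(r)\le r$.*

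*(c) $R_j^-\le R_j^+\le\frac{\sqrt5}2R_j^-$.*

**Proof.** (a) Only $j=2$ needs an argument. If $1<q_1<\infty$, then $q_2\ge q_1(b+c/2)/(1-b)\ge q_1^2>1$.

(b) If $\rho>r$, then

$$1<\rho/r=q_j(mr,mr,l_1r)\le\min\{B(r),C(r)\}\le1,$$

a contradiction.

(c) Since $C\le A$, we have $r_A\le r_C$. It remains to show that $r_C\le\frac{\sqrt5}2r_A$. Put $b=l_0\rho_j(r_A)$ and $\lambda=l\rho_j(r_A)$, so that $b\le\lambda$ and $q_j(b,b,\lambda)=1$. By (2.1), $\rho_j(\theta r)\ge\theta^2\rho_j(r)$ for $\theta\ge1$. It therefore suffices to prove that

$$\tilde q_j:=q_j(5b/4,0,5\lambda/4)\ge1.$$

We may assume $5b/4<1$. Write $q=q_1(b,b,\lambda)$, so that $q\le1$ by (a). By (2.2),

$$(1-b)q=\frac{b(3\lambda-b)}{2(\lambda+b)}\le\frac{3b}2\Big(1-\frac b{2\lambda}\Big),\qquad \Big(1-\frac{5b}4\Big)\tilde q_1=\frac{5b}4\Big(1-\frac b{2\lambda}\Big).$$

Hence

$$\tilde q_1\ge\frac56\cdot\frac{1-b}{1-5b/4}\,q. \tag{2.5}$$

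Let $j=1$ or $2$. Both $q$ and $(b+bq/2)/(1-b)$ are at most $3b/(2(1-b))$, so $q_j(b,b,\lambda)=1$ forces $b\ge2/5$. Consequently

$$\frac{5b/4}{1-5b/4}\ge\frac{3b}{2(1-b)}.$$

With (2.5), this gives $\tilde q_1\ge q$ and then $\tilde q_2\ge q_2(b,b,\lambda)$.

Let $j=3$. Since $q\le\lambda/(2(1-b))$, we have $q+q(1+q)^2\le1$, and so $q<2/5$. By (2.5), $\tilde q_1\ge5q/6$, and thus $1+\tilde q_1\ge\frac{20}{21}(1+q)$. Therefore

$$\tilde q_3\ge\frac56q+\frac54\Big(\frac{20}{21}\Big)^2(1-q)\ge\frac56q+\frac98(1-q)>1.\qquad\blacksquare$$

For $0<t\le1/4$, define

$$\sigma_1(t)=\frac{t^2}{2(1-t)},\qquad \sigma_{k+1}(t)=\sigma_k(t)\,\frac{t+\sigma_k(t)/2}{1-t}.$$

**Lemma 2.2** *The equation*

$$4t+\tfrac52\sigma_k(t)=1 \tag{2.6}$$

*has a unique root $\tau_k\in(0,1/4)$, and (1.14) holds. For $j=1,2$ we have $r_A\ge2/(5l_0)$, and also $r_B\ge\tau_j/l_1$ if $l_1\le l_0$.*

**Proof.** Each $\sigma_k$ is positive, continuous and increasing, and tends to $0$ as $t\to0$. This gives the unique root. By induction, $\sigma_k\le1/24$ and $\sigma_{k+1}\le\sigma_k/2$. Hence $\tau_k$ increases strictly to $1/4$. For $k=1$, (2.6) reads $11t^2-20t+4=0$. The other decimals in (1.14) are checked by substitution.

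Let $j\le2$. At $r=2/(5l_0)$, (2.3) gives first $\rho\le r$ and then $A(r)\le1$. If $m=l_1$ and $r=\tau_j/l_1$, then $l_1\rho=\sigma_j(\tau_j)$, and (2.3) and (2.6) give $B(r)\le1$. $\blacksquare$

**Lemma 2.3** *In cases (i)–(iii) we have $R_j^-=R_j^+$.*

**Proof.** In case (i), $m=l_0$, so $A=C$. In case (ii), again $A=C$, because by (2.2) neither $q_1(b,c,b)$ nor $q_3(b,c,b)$ depends on $c$.

In case (iii), take $r=r_B$. By Lemma 2.2,

$$\frac\rho r\ge\frac{\sigma_j(\tau_j)}{\tau_j}=\frac25\Big(\frac1{\tau_j}-4\Big).$$

Since $\tau_1<0.2288$ and $\tau_2<0.2418$, the right side exceeds $1/7$ for $j=1$ and $2/37$ for $j=2$. Thus $l_1(2r+\rho)\le l_0\rho$. It follows that $C(r_B)\ge B(r_B)=1$, and so $r_A\le r_C\le r_B$. $\blacksquare$

## 3 Extremal operators for methods (1.3)–(1.5)

Let $E=\mathbb R^2$ with the norm $\|(u,v)\|=|u|+|v|$. For $g\in C^1(E)$ with $g(0)=0$ and $g'(0)=0$, set

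$$F_g(u,v)=(u,\ v+g(u,v)),\qquad x^*=0.$$

Then $F_g'(0)=I$ and

$$\|F_g'(x)-F_g'(z)\|=\max\{|g_u(x)-g_u(z)|,\ |g_v(x)-g_v(z)|\}. \tag{3.1}$$

If $1+g_v(x)\ne0$, then $F_g'(x)$ is invertible, and its inverse maps $(0,w)$ to $(0,w/(1+g_v(x)))$. The Newton step from $x=(u,v)$ leads to

$$\Big(0,\ \frac{ug_u(x)+vg_v(x)-g(x)}{1+g_v(x)}\Big). \tag{3.2}$$

**Lemma 3.1** *Let $0<\rho\le r$, $b=\min\{l_0\rho,m(2r+\rho)\}$ and $x_0=(r,0)$. There is a function $g$ as above such that $F_g$ satisfies (1.7)–(1.9) on $E$, $g_v(x_0)=-mr$, and*

$$g_u(u,0)=-mr+\min\{m(r+u),\ l_1(r-u)\}\qquad(0\le u\le r), \tag{3.3}$$

$$g_v(0,v)=-b+\min\{b+mv,\ l(\rho-v)\}\qquad(0\le v\le\rho). \tag{3.4}$$

*In addition, we may prescribe either one of the following for all $v\ge0$:*

$$\text{(I)}\quad g_v(0,-v)=g_v(0,v),\qquad\qquad\text{(II)}\quad g_v(0,-v)=mv.$$

**Proof.** Write $a_+=\max\{a,0\}$ and, for $d\ge0$, $[a]_d=\max\{-d,\min\{a,d\}\}$. Put $\gamma=(b-m\rho)/r$. The definition of $b$ and the inequality $\rho\le r$ give

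$$0\le\gamma\le\min\{2m,\ l-m\}. \tag{3.5}$$

For $u\in\mathbb R$ and $v\ge0$, define

$$\phi(u)=[\,l_1(r-u)-mr\,]_{m|u|},\qquad \psi(v)=[\,l(\rho-v)-b\,]_{mv},\qquad d(v)=\big((l-m)v-(l\rho-b)\big)_+.$$

The function $\phi$ is $l_1$-Lipschitz and $\psi$ is $l$-Lipschitz. The function $d$ is convex and nondecreasing, with $d(0)=0$ and $d(\rho)=\gamma r$. Where $d(v)>0$ we have $\psi(v)=-mv$, and for all $v\ge0$

$$\psi(v)-d(v)=\min\{mv,\ l(\rho-v)-b\}. \tag{3.6}$$

Set

$$P(u,v)=-mu+\psi(v)-[\gamma(r-u)]_{d(v)}\qquad(v\ge0).$$

For $v<0$, put $P(u,v)=P(u,-v)$ in version (I), and $P(u,v)=-mu-mv$ in version (II). Define

$$g(u,v)=\int_0^u\phi(t)\,dt+\int_0^vP(u,t)\,dt.$$

Then $g_v=P$. Differentiation under the integral gives $g_u=\phi(u)+Q(u,v)$, where

$$Q(u,v)=-mv+\gamma\Big(v-\frac{l\rho-b+\gamma|r-u|}{l-m}\Big)_+\qquad(v\ge0).$$

The last term is omitted if $\gamma=0$. For $v<0$ we have $Q(u,v)=-Q(u,-v)$ in version (I), and $Q(u,v)=-mv$ in version (II). Both partial derivatives are continuous and vanish at $0$.

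The definitions give $g_v(x_0)=-mr$, (3.3), and (I) or (II). Formula (3.4) follows from (3.6), since $d(v)\le\gamma r$ on $[0,\rho]$. We now check the three conditions, using (3.1).

*Condition (1.7).* The slopes of $g_v$ in $u$, and of $g_u$ in $v$, are $-m$ or $\gamma-m$. By (3.5),

$$g_v\text{ is $m$-Lipschitz in }u,\qquad g_u\text{ is $m$-Lipschitz in }v. \tag{3.7}$$

Consider the slope of $g_v$ in $v$, for $v\geq0$. Where $d=0$, it is the slope of $\psi$. Where $d>0$, its modulus is at most $m+(l-m)$. Hence $g_v$ is $l$-Lipschitz in $v$, in both versions.

If $\gamma=0$, then $g_u$ is $l_1$-Lipschitz in $u$. If $\gamma>0$, then $l_0>m$, so $l_1=m$. The Lipschitz constant of $g_u$ in $u$ is then at most $m+\gamma^2/(l-m)\le l$, by (3.5). This proves (1.7).

*Condition (1.8).* By the convexity of $d$, for $v\ge0$,

$$|P(0,v)|\le mv+\min\{\gamma r,d(v)\}\le mv+\frac{\gamma rv}\rho=\frac{bv}\rho\le l_0v.$$

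So $|P(0,v)|\le l_0|v|$ for all $v$, in both versions. Also $|\phi(u)|\le m|u|$. By (3.7),

$$|g_u(u,v)|\le m|u|+m|v|,\qquad |g_v(u,v)|\le m|u|+l_0|v|.$$

*Condition (1.9).* Since $|\psi(v)|\le mv$, we have $|P(r,v)-P(r,0)|\le m|v|$ for all $v$. By (3.7),

$$|g_u(u,v)-g_u(x_0)|\le l_1|u-r|+m|v|,\qquad |g_v(u,v)-g_v(x_0)|\le m|u-r|+m|v|.\qquad\blacksquare$$

We shall also use the standard logarithmic cutoff. For every $\varepsilon>0$ there is a smooth $\chi:E\to[0,1]$, equal to $1$ near $0$ and supported in $U(0,\varepsilon)$, such that

$$\|x\|\,\|\chi'(x)\|\le\varepsilon,\qquad\|x\|^2\|\chi''(x)\|\le\varepsilon. \tag{3.8}$$

Indeed, take $\chi(x)=\zeta\big(N^{-1}\log(\varepsilon/(2|x|_2))\big)$ with $N$ large. Here $|\cdot|_2$ is the Euclidean norm, and $\zeta$ is smooth and nondecreasing, equal to $0$ on $(-\infty,0]$ and to $1$ on $[1,\infty)$. We write $\chi_p(x)=\chi(x-p)$.

**Lemma 3.2** *Let $g$ be as in Lemma 3.1, and let $S\subset E$ be a finite set containing $0$ and $x_0$. For $p\in S$ let $H_p$ be a symmetric bilinear form, with $\|H_p\|\le l$, $H_0=0$ and $\|H_{x_0}\|\le l_1$. For every $\theta>1$ there is $\tilde g\in C^\infty(E)$ such that*

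$$\tilde g(p)=g(p),\qquad\tilde g'(p)=g'(p),\qquad\tilde g''(p)=H_p\qquad(p\in S),$$

*and $F_{\tilde g}$ satisfies (1.7)–(1.9) with the constants $\theta l,\theta l_0,\theta l_1$.*

**Proof.** Let $T_p$ be the quadratic polynomial with value $g(p)$, derivative $g'(p)$ and second derivative $H_p$ at $p$. Then

$$|T_p(x)-g(x)|\le l\|x-p\|^2,\qquad\|T_p'(x)-g'(x)\|\le2l\|x-p\|.$$

Take $\varepsilon$ so small that the balls $U(p,2\varepsilon)$ are disjoint, and put $\hat g=g+\sum_p\chi_p(T_p-g)$. By (3.8), on $U(p,\varepsilon)$,

$$\|\hat g'-(1-\chi_p)g'-\chi_pT_p'\|\le l\varepsilon\|x-p\|,\qquad \|\hat g''-(1-\chi_p)g''-\chi_pH_p\|\le5l\varepsilon\quad\text{a.e.}$$

Since $\hat g'$ is locally Lipschitz, the second estimate gives (1.7) with constant $l(1+5\varepsilon)$. The first gives each center condition on the ball about its own center, with the constant increased by $l\varepsilon$. On the other balls, $\hat g'-g'=O(\varepsilon)$, while the distance to that center is bounded below. So all three constants increase by $O(\varepsilon)$. Fix $\varepsilon$ such that they are strictly below $\theta l,\theta l_0,\theta l_1$.

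Now convolve $\hat g$ with a smooth even probability kernel of radius $\delta$. This does not increase the Lipschitz constant of the derivative, and it changes the derivative by $O(\delta)$ uniformly. Near each $p\in S$ the function $\hat g$ is quadratic. On a fixed neighborhood of $p$, the convolution therefore only adds a constant $c_p=O(\delta^2)$.

Subtract $\sum_pc_p\chi_p$ and call the result $\tilde g$. It equals $\hat g$ on a fixed neighborhood of $S$, so its three constants exceed those of $\hat g$ by $O(\delta)$. A small $\delta$ completes the proof. $\blacksquare$

**Remark 3.3** (a) Replace $F(x)$ by $\theta F(x/\theta)$ and $x_0$ by $\theta x_0$. This divides the three constants by $\theta$ and multiplies all iterates of (1.3)–(1.6) by $\theta$.

(b) The space $E$ is isometric to $\mathbb R^2$ with the max-norm. Let $X$ be $C[0,1]$, or $\mathbb R^n$ with the max-norm and $n\ge2$. There are a linear isometry $J:E\to X$ and a linear map $\Pi:X\to E$ of norm one with $\Pi J=I$. For $C[0,1]$, use affine interpolation and evaluation at the endpoints. The operator $x-J\Pi x+JF(\Pi x)$ has the same constants as $F$, and its iterates from $Jx_0$ are $Jx_n$. Our upper bounds thus hold in each of these spaces.

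## 4 Convergence of methods (1.3)–(1.5)

Replacing $F$ by $F'(x^*)^{-1}F(x^*+\cdot)$, we assume in the proofs that $x^*=0$ and $F'(0)=I$. We use the identity

$$z-F'(x)^{-1}F(z)=F'(x)^{-1}\int_0^1[F'(x)-F'(tz)]\,z\,dt. \tag{4.1}$$

**Lemma 4.1** *Let $s=\|x\|>0$ and $\bar U(0,s)\subseteq D$. Suppose that*

$$\|F'(x)-F'(z)\|\le\min\{b+c\|z\|,\ \lambda\|x-z\|\}\qquad(z\in D), \tag{4.2}$$

*and that $q_j(b,cs,\lambda s)\le1$. Then one step of method $j$ from $x$ is well defined. Its Newton point $y$ and its result $x_+$ satisfy $\|y\|\le s$ and $\|x_+\|\le s\,q_j(b,cs,\lambda s)$.*

**Proof.** Taking $z=0$ gives $\|F'(x)-I\|\le b<1$, so $\|F'(x)^{-1}\|\le1/(1-b)$ by the Banach lemma. Identity (4.1) with $z=x$ gives $\|y\|\le q_1s$, and $q_1\le1$ by Lemma 2.1(a). This settles $j=1$. For $j=2$, use (4.1) with $z=y$ and the first bound in (4.2). For $j=3$, the second bound in (4.2) gives $\|F''(x)\|\le\lambda$, and $\|y-x\|\le(1+q_1)s$. $\blacksquare$

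**Theorem 4.2** *Suppose that (1.7)–(1.9) hold and that $0<r=\|x_0-x^*\|<R_j^-$. Then method $j$ is well defined, remains in $\bar U(x^*,r)$ and converges to $x^*$. With $\kappa=\min\{A(r),B(r)\}<1$,*

$$\|x_n-x^*\|\le\kappa^{n-1}\rho_j(r)\qquad(n\ge1).$$

**Proof.** Whichever of (1.8) and (1.9) has the smaller constant gives

$$\|F'(x_0)-F'(z)\|\le m(r+\|z\|)\qquad(z\in D). \tag{4.3}$$

So (4.2) holds at $x_0$ with $(b,c,\lambda)=(mr,m,l_1)$. Lemmas 2.1 and 4.1 give $\|x_1\|\le\rho=\rho_j(r)\le r$.

Let $0<\|x\|\le\rho$. By (1.7) and (1.8), condition (4.2) holds at $x$ with $(b,c,\lambda)=(l_0\rho,l_0,l)$. By (1.7) and two applications of (4.3), it also holds with $(m(2r+\rho),m,l)$. Lemma 4.1, with the better of these triples, gives $\|x_+\|\le\kappa\|x\|$. Induction finishes the proof. $\blacksquare$

**Theorem 4.3** *Let $0<l_0,l_1\le l$.*

*(a) For $j=1,2$ there are $F:E\to E$ and $x_0$ satisfying (1.7)–(1.9), with $\|x_0-x^*\|=R_j^+$, such that method $j$ is well defined and $\|x_n-x^*\|$ is a positive constant for $n\ge1$.*

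*(b) For $j=3$ the same holds, with $F\in C^\infty$, for every prescribed distance $\|x_0-x^*\|>R_3^+$.*

**Proof.** Put $r=R_j^+$, $\rho=\rho_j(r)$ and $p=(0,\rho)$. By Lemma 2.1(b), $\rho\le r$. Take $b$, $x_0$ and $g$ from Lemma 3.1. By (2.4),

$$q_j(b,m\rho,l\rho)=\min\{B(r),C(r)\}=1. \tag{4.4}$$

In particular $b<1$. We have $g_v(x_0)=-mr>-1$ and $g_v(p)=-b$. By (3.2)–(3.4), the Newton steps from $x_0$ and $p$ lead to $(0,-s_0)$ and $(0,-s)$, respectively, where

$$s_0=r\,q_1(mr,mr,l_1r),\qquad s=\rho\,q_1(b,m\rho,l\rho).$$

**Case $j=1$.** Use version (I), in which $g(0,\cdot)$ is odd. Here $s_0=s=\rho$, so the Newton sequence is $x_0,-p,p,-p,\ldots$

**Case $j=2$.** Use version (II), in which $F_g(0,-w)=(0,-w-mw^2/2)$ for $w\ge0$. A substep with the derivative frozen at a point where $g_v=-\beta$ maps $(0,-w)$ to

$$\Big(0,\ \frac{w(\beta+mw/2)}{1-\beta}\Big).$$

For $(w,\beta)=(s_0,mr)$, this point is $p$, by the definition of $\rho_2$. For $(w,\beta)=(s,b)$, it is again $p$, by (4.4). Hence $x_n=p$ for all $n\ge1$.

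**Case $j=3$.** Use version (I), and apply Lemma 3.2 with $S=\{0,x_0,p,-p\}$ and

$$H_{x_0}(h,h)=l_1(h_1+h_2)^2,\qquad H_{\pm p}(h,h)=\pm l\,h_2^2.$$

For $F_{\tilde g}$, the Chebyshev steps from $x_0$ and from $p$ lead to

$$\Big(0,\,-s_0-\frac{l_1(r+s_0)^2}{2(1-mr)}\Big)\qquad\text{and}\qquad\Big(0,\,-s-\frac{l(\rho+s)^2}{2(1-b)}\Big).$$

Both points equal $-p$, by the definition of $\rho_3$ and by (4.4). By symmetry, the step from $-p$ leads to $p$. Remark 3.3(a) restores the constants $l,l_0,l_1$ and moves the starting point to distance $\theta R_3^+$, where $\theta>1$ is arbitrary. $\blacksquare$

**Theorem 4.4** *For all $0<l_0,l_1\le l$, estimates (1.11) and (1.13) hold. In cases (i)–(iii) we have $R_j=R_j^-=R_j^+$. If $l_0\le l_1$, then $R_1$ is given by (1.12).*

**Proof.** Estimate (1.11) and the cases of equality follow from Theorems 4.2 and 4.3 and Lemmas 2.1 and 2.3.

Let $l_0\le l_1$, $j=1$ and $t=l_0r$. Then $A=C\le B$, so $R_1=r_A$. By (2.2),

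$$l_0\rho_1(r)=\frac{3l_1-l_0}{2(l_1+l_0)}\cdot\frac{t^2}{1-t},\qquad A(r)=1\iff l_0\rho_1(r)=\frac{2(l+l_0)}{5l+l_0}.$$

Thus $Kt^2=4(1-t)$ at $r=r_A$, which gives (1.12).

For $j=1,2$, Lemma 2.2 gives $R_j\ge\tau_j/m>0.228/m$. With $t=mR_j^+$, Lemma 2.1(a),(b) gives $q_1(t,t,t)=t/(2(1-t))\le1$. Hence $R_j\le2/(3m)$.

For $j=3$, we have $\rho_3(r)\ge l_1r^2/2$ and $B(r),C(r)\ge l\rho_3(r)/2$. Hence $R_3^+\le2/\sqrt{l_1l}$. Conversely, let $r=1/(4\sqrt{l_1l})$. Then $mr\le l_1r\le1/4$, so $q_1(mr,mr,l_1r)\le\frac23l_1r\le\frac16$ and

$$\rho_3(r)\le\frac23\Big(1+\frac{49}{36}\Big)l_1r^2\le\frac1{10\,l}.$$

Therefore $m(2r+\rho)\le3/5$ and $B(r)\le\frac18\big(1+(9/8)^2\big)<1$. This shows that $R_3\ge r$. $\blacksquare$

**Remark 4.5** The equality $R_j=R_j^-$ can fail outside cases (i)–(iii). Take $j=1$, $l_1=1$ and $l_0=4$. As $l\to\infty$, we have $R_1^-\to\sqrt{0.21}-0.1=0.3582\ldots$

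Suppose that $R_1^-\le\|x_0\|\le0.36$. The Newton iterates satisfy $\|x_1\|\le0.10125$ and, by (1.9), $\|F(x_1)\|\le\|x_1-x_0\|^2/2<0.107$. By (1.8), $\|x_2-x_1\|<0.18$. The identity

$$x_2=(x_1-F(x_1))+(I-F'(x_1))(x_2-x_1)$$

now gives $\|x_2\|\le2\|x_1\|^2+4\|x_1\|\,\|x_2-x_1\|<0.1=2/(5l_0)$. From there Lemma 4.1 yields convergence. Hence $R_1\ge0.36>R_1^-$ for large $l$.

## 5 Convergence of the $k$-step method (1.6)

In this section we drop (1.7) and (1.8). The numbers $\tau_k$ are those of Lemma 2.2.

**Theorem 5.1** *Let $k\ge1$ and $l_1>0$.*

*(a) If (1.9) holds and $\|x_0-x^*\|<\tau_k/l_1$, then method (1.6) is well defined and converges to $x^*$.*

*(b) For every $R>\tau_k/l_1$ there are $F:E\to E$ with Lipschitz derivative and $x_0$ with $\|x_0-x^*\|=R$, satisfying (1.9), such that method (1.6) is well defined and does not converge to $x^*$.*

**Proof.** By scaling, assume $l_1=1$.

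(a) Let $r=\|x_0\|>0$. By (1.9), $\|F'(x_0)^{-1}\|\le1/(1-r)$, and for $0\le t\le1$,

$$\|F'(x_0)-F'(tx_0)\|\le(1-t)r,\qquad\|F'(x_0)-F'(tz)\|\le r+t\|z\|.$$

By (4.1), the first $k$ substeps satisfy $\|z_i\|\le\sigma_i(r)\le r$. Thus $\|x_1\|\le\rho:=\sigma_k(r)$.

For $\|x\|,\|z\|\le\rho$, two applications of (1.9) give $\|F'(x)-F'(tz)\|\le2r+\rho+t\rho$. In particular $\|F'(x)-I\|\le2r+\rho<1$. By (4.1) and induction, every later substep multiplies the error by at most

$$\frac{2r+3\rho/2}{1-2r-\rho}.$$

This factor is less than $1$, because $4r+5\rho/2<1$.

(b) Let $r=\tau_k$, $\rho=\sigma_k(r)$, $x_0=(r,0)$ and $p=(0,\rho)$. Put

$$g^0=-\frac{u^2}2-uv+\frac{v|v|}2,\qquad g=g^0-2(r+\rho)\big[(v-\rho)\chi_p+(v+\rho)\chi_{-p}\big].$$

Take $\varepsilon$ in (3.8) so small that the balls $U(\pm p,\varepsilon)$ are disjoint and avoid $0$, $x_0$ and the points $(0,\pm\sigma_i(r))$, $i<k$. The derivative of $g$ is Lipschitz, and that of $g^0$ is $1$-Lipschitz. So (1.9) holds with constant $1$ outside the two balls. Inside $U(\pm p,\varepsilon)$, (3.8) gives

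$$g_u=g^0_u+O(\varepsilon),\qquad g_v-g_v(x_0)=(r+\rho)(1-2\chi_{\pm p})+O(\varepsilon),\qquad\|x-x_0\|=r+\rho+O(\varepsilon).$$

Since $|1-2\chi_{\pm p}|\le1$, the operator $F_g$ satisfies (1.9) on $E$ with constant $1+O(\varepsilon)$.

By (3.2), $z_1=(0,-\sigma_1(r))$. Each of the next $k-1$ substeps maps $(0,v)$ to $\big(0,-v(r+|v|/2)/(1-r)\big)$. Hence $x_1=(-1)^kp$. At both points $\pm p$ we have $1+g_v=1-2r-\rho$, and by (2.6)

$$F_g(\pm p)=\pm(0,\ \rho+\rho^2/2)=\pm2(1-2r-\rho)\,p.$$

Every later substep therefore interchanges $p$ and $-p$. Finally, let $\theta=R/\tau_k>1$, choose $\varepsilon$ so that the constant in (1.9) is at most $\theta$, and apply Remark 3.3(a). $\blacksquare$

**Remark 5.2** For $k=1$, no scalar example can prove part (b): on the real line, (1.9) ensures that Newton's method converges whenever $l_1|x_0-x^*|<1/4$.

To see this, take $l_1=1$ and $x_0=r\in(0,1/4)$. For $0<|x|\le r$,

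$$|F'(r)-1|\le r,\qquad|F'(x)-F'(r)|\le r-x,\qquad|F(x)/x-F'(r)|\le r-x/2.$$

The Newton map $N$ therefore satisfies $|N(x)|\le|x|(1-3x)/(1+2x)$. Put $W(x)=5+1/x$ for $x>0$ and $W(x)=1/|x|$ for $x<0$.

If $N(x)$ and $x$ have opposite signs, the bound on $N$ gives $W(N(x))\ge W(x)+15/(W(x)+3)$. If they have the same sign, then $F(x)/x\ge3/8$ and $0<F'(x)\le7/4$ give $|N(x)|\le\frac{11}{14}|x|$, so $W$ increases by at least $1$. Hence the iterates stay in $[-r,r]$, and either they reach $0$ or $W(x_n)\to\infty$.

## 6 Numerical Examples

**Example 1: A cycle at the optimal radius.** Let $l_0=l_1=1$ and $l=31/5$. Formula (1.12) gives $R_1=3/5$, whereas (1.10) gives $10/41$. The operator of Lemma 3.1 is

$$F(u,v)=\Big(u,\ v-\frac{u^2}2-uv+\int_0^v\psi(|t|)\,dt\Big),\qquad\psi(t)=\Big[\frac{117-310t}{50}\Big]_t.$$

Newton's method maps $(3/5,0)$ to $(0,-9/20)$ and then alternates between the points $(0,\pm9/20)$.

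**Example 2: Comparison of the three methods.** Every entry $R_j$ below falls under one of the cases (i)–(iii). It is therefore the optimal radius, computed from (2.4) and rounded.

| $(l_0,l_1,l)$ | [6], method (1.3) | $R_1$ | [6], method (1.4) | $R_2$ | $R_3$ |
|---|---|---|---|---|---|
| $(1,1,1)$ | 0.667 | 0.667 | 0.286 | 0.553 | 0.414 |
| $(1,100,100)$ | 0.020 | 0.403 | 0.004 | 0.402 | 0.018 |
| $(1,1,100)$ | 0.020 | 0.581 | 0.004 | 0.523 | 0.122 |
| $(100,1,100)$ | 0.007 | 0.237 | 0.003 | 0.252 | 0.088 |

The second and third rows differ only in $l_1$. In the last row, method (1.4) has a larger optimal radius than Newton's method and (1.3), which reverses the ranking in (1.10).

**Example 3: An integral equation.** On $D=U(0,1)\subset C[0,1]$, consider the operator of [6, Example 6],

$$F(h)(s)=h(s)-5\int_0^1s\,t\,h(t)^3\,dt,\qquad x^*=0.$$

Here $\|F'(h)-F'(\tilde h)\|\le7.5(\|h\|+\|\tilde h\|)\|h-\tilde h\|$. We keep the values $l_0=7.5$ and $l=15$ of [6], and we may take $l_1=8.25$ whenever $\|x_0\|\le0.1$. Case (i) gives $R_1=0.0823\ldots$ and $R_2=0.0706\ldots$, against $1/15=0.0666\ldots$ and $1/45=0.0222\ldots$ in [6]. By Remark 3.3(b), no larger radii follow from these three constants, even within $C[0,1]$.
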